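\documentclass[11pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb,amsfonts}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{mydef}{Definition}

\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Dst}{\mathcal{D}}
\newcommand{\Sec}{\mathbb{S}}

\begin{document}
\title{Arbitrarily Varying Networks with Missing Secrets:\\ The Exact Worst-Case Multicast Rate Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source multicasts over an acyclic network in which an omniscient, non-causal adversary controls any $z$ relays. Tian, Jaggi, Bakshi and Kosut showed that if the source shares a short secret with \emph{every} node, then the capacity equals the erasure bound $r$, the min-cut left after the worst $z$ relays are deleted. We determine how much of this rate can be guaranteed when the destinations hold secrets but some or all of the relays do not. Call a relay \emph{merging} if it has at least two upstream neighbours. Let $D$ be the largest number of merging relays on a path made up of relays without secrets. We prove that the capacity is always at least $r/\binom{D+z}{z}$. For every $D$ and $z$, no larger fraction of $r$ holds for all networks, even with nonlinear codes and secrets of unbounded length. In our code the packets are polynomials, and evaluating them at a suitable point removes everything that the adversary has injected. We also show that the formula for the fully keyed case has no effective extension to individual networks. It is undecidable whether the multicast capacity equals $r$, even when $z=1$ and only one relay lacks a secret.
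\end{abstract}

\section{Introduction}
\label{sec:introduction}
Mixing packets at relays lets a source multicast at the min-cut rate~\cite{ahlswede}, and linear mixing with random coefficients is enough~\cite{koetter,ho}. Mixing also spreads errors. If an adversary may corrupt any $z$ unit-capacity links, then end-to-end coding repairs the damage at the optimal rate~\cite{yeungcai,jaggi}.

An adversary who controls $z$ \emph{nodes} is harder to handle, since a single node can inject different errors on many links. Kosut, Tong and Tse~\cite{ktt} showed that linear codes are then suboptimal. They attained a cut-set bound on a class of planar networks, and gave an example in which that bound is not tight. Other work has studied routing for unicast~\cite{che}, restrictions on what untrusted nodes may send~\cite{wang}, and decoding at intermediate nodes~\cite{beemer}. Huang, Langberg and Kliewer~\cite{huang} reduced multiple-unicast network coding to network error correction with a restricted set of vulnerable links.

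Tian, Jaggi, Bakshi and Kosut~\cite{tjbk} found an assumption that removes these difficulties. If the source shares a short secret with every other node, then each node can discard corrupted packets before it mixes them. A malicious node is then no worse than a dead one, and the capacity equals the \emph{erasure bound} $r$. Related filtering is possible without prior secrets at sufficiently well-connected nodes, provided that the adversary is causal~\cite{kosutkao} or sees only part of the network~\cite{sayyari}. Those methods depend on hiding a hash from the adversary until he has acted, so they do not apply to one who reads all transmissions in advance.

A secret at every relay is a strong requirement, and it is natural to ask what is lost when some relays have none. A keyless relay that merges flows may mix corrupted packets with clean ones, and the next keyless relay may compound the damage. We find the exact worst-case loss, for multicast over acyclic networks with keyed destinations and an omniscient, non-causal adversary. Let the \emph{keyless depth} $D$ be the largest number of merging relays on a path of keyless relays. We show that the capacity $C$ satisfies
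\begin{equation}
\label{eq:main}
\inf \frac{C}{r}=\binom{D+z}{z}^{-1},
\end{equation}
where the infimum is over all networks and placements of secrets with keyless depth $D$ and $r>0$. The case $D=0$ contains the capacity theorem of~\cite{tjbk}. For a single adversarial node the fraction is $1/(D+1)$. The guarantee does not depend on the size of the network, its degrees, or the number of destinations.

One might hope for more, namely a formula for the capacity of each network. We show that this fails as soon as one secret is missing. With $z=1$ and a single keyless relay, no algorithm decides whether $C=r$.

Several ideas come from earlier work. The number $\binom{D+z}{z}$ is the bound in Bollob\'as's inequality for set pairs~\cite{bollobas}. The algebra in our code is related to Blokhuis's proof of that inequality by resultants~\cite{blokhuis}, and to the erasure-locator polynomials of algebraic decoding~\cite{forney}. Keyed nodes use linear authentication tags as in~\cite{agrawal,tjbk}, nested as in~\cite{ripple}. The undecidability proof starts from a theorem of Yashfe~\cite{yashfe} on limits of entropy functions. Entropy functions were encoded in ordinary networks by Chan and Grant~\cite{changrant}, and Li~\cite{li} proved that exact solvability of such networks is undecidable.

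Section~\ref{sec:example} introduces the code through an example. Section~\ref{sec:model} gives the model and Section~\ref{sec:mainresults} the results. The code is described in Section~\ref{sec:code}, and Section~\ref{sec:conclusion} discusses consequences and limitations. The proofs of the theorems are in the appendices.

\section{An Illustrative Example}
\label{sec:example}
Consider the butterfly network with unit-capacity links
\[
v_0\to a,\quad v_0\to b,\quad a\to v,\quad b\to v,\quad v\to u,\quad u\to t_1,\quad u\to t_2,\quad a\to t_1,\quad b\to t_2 .
\]
The source $v_0$ (Alice) multicasts to $t_1$ and $t_2$, and the adversary (Calvin) controls one relay. Each destination is reached by two paths with no relay in common, and the erasure bound is $1$.

\subsection{Previous Work}
If every node has a secret, then rate $1$ is achievable~\cite{tjbk}. Suppose, for instance, that Calvin controls $a$. Node $v$ detects and drops any corrupted packet from $a$, and so $t_1$ receives a clean packet through $b$, $v$ and $u$.

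\subsection{Our Model and Scheme Sketch}
Now remove the secret of $v$ only. From node $a$, Calvin can send zeros to $t_1$ and give $v$ a packet taken from an independent run of the code. He can do the same from $b$. In both cases the $N$-bit output $Y$ of $v$ is computed from independent inputs $A$ and $B$, so $I(A;Y)+I(B;Y)\le N$. Under the first attack $t_1$ learns at most $I(B;Y)$ bits about the message. Under the second, $t_2$ learns at most $I(A;Y)$. The capacity is therefore at most $1/2$. Rate $1/2$ is achievable: $v$ forwards both inputs, and the next keyed node picks a clean one.

Forwarding every input is too expensive for a relay with many upstream neighbours. Instead, give each node $w$ its own field element $\alpha_w$. A keyless relay that receives a vector $y_w$ from each neighbour $w$ sends the two coefficients of
\[
Y(x)=\sum_w \beta_w\,(\alpha_w+x)\,y_w ,
\]
where the $\beta_w$ are ordinary coding coefficients. If Calvin controls $b$, then $Y(-\alpha_b)$ contains no trace of $y_b$, and it is a generic combination of all the other inputs. The relay does not need to know who $b$ is. It has prepared a clean packet for every possibility, at twice the cost of one packet.

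The next keyless relay does the same to the polynomials that it receives. Each such step raises the degree by one. After $D$ steps there are thus $D+1$ coefficients, whereas treating the coefficients as separate packets would produce $2^D$. Against $z$ adversarial nodes we use polynomials of total degree at most $D$ in $z$ variables, and these have $\binom{D+z}{z}$ coefficients. A keyed node extracts the clean combinations and resets the degree to zero.

\section{Definitions and Network Model}
\label{sec:model}
\subsection{Definitions}
We write $[k]=\{1,\ldots,k\}$. Logarithms are to base $2$.

A \emph{network} is a directed acyclic multigraph $\G=(\V,\E)$ with a source $v_0$, from which every node is reachable, and a set $\Dst$ of destinations. The remaining nodes are \emph{relays}. Links have unit capacity, and a link of integer capacity $c$ stands for $c$ parallel links. A relay is \emph{merging} if it has at least two distinct upstream neighbours. For a set $Z$ of relays, $\G-Z$ is the network with these nodes deleted. Throughout, $z\ge1$. The \emph{erasure bound} is
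\begin{equation}
\label{eq:erasure}
r=\min_{|Z|\le z}\ \min_{t\in\Dst}\ \text{min-cut}(v_0,t;\G-Z).
\end{equation}

A \emph{placement of secrets} is a set $\K$ with $\Dst\subseteq\K\subseteq\V\setminus\{v_0\}$. Its members are \emph{keyed}, and the other relays are \emph{keyless}.

\begin{mydef}[Keyless depth]
Put $d(u)=0$ if $u$ is keyed or is the source. For a keyless relay $u$, let $d(u)$ be the maximum of $d(w)$ over its upstream neighbours $w$, increased by one if $u$ is merging. The \emph{keyless depth} is $D=\max_u d(u)$. We write
\[
L_u=\binom{d(u)+z}{z},\qquad L=\binom{D+z}{z}.
\]
\end{mydef}

Thus $D$ is the largest number of merging relays on a directed path that consists of keyless relays.

\subsection{Network Model}
\textbf{Shared secrets:} Alice shares a uniformly random string $\Sec_v$ with each $v\in\K$. These strings are independent of each other and of the message. We write $\Sec$ for all of them together, and we put no limit on their length.

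\textbf{Code:} Each link carries one packet of $N$ bits. Alice's packets are functions of the message $M$ and of $\Sec$. The packets sent by any other node, and the estimate made by a destination, are functions of its incoming packets and of its secret if it has one. All these functions may also depend on random coins.

\textbf{Adversary model:} Calvin controls a set $Z$ of at most $z$ relays and chooses the packets on their outgoing links. He is \emph{omniscient}: he knows the code, the message, all coins and the secrets of $Z$, and he reads every packet. He is not given the secrets of the other nodes. He is also \emph{non-causal}, in the following sense. An honest node transmits as soon as all its incoming packets have arrived, whereas Calvin may hold back his packets and release them in any order. So before he fixes a packet, he can read in full every packet that does not depend on it.

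\textbf{Code metrics:} The rate of a code is the logarithm of the number of messages, divided by $N$. The error probability $P_e$ is the probability that some destination errs, maximized over the message, the set $Z$ and Calvin's strategy. A rate $R$ is achievable if for every $\epsilon>0$ there are codes with arbitrarily large $N$, rate at least $R-\epsilon$ and $P_e\le\epsilon$. The capacity $C=C(\G,\K,z)$ is the largest achievable rate.

Since Calvin can send zeros, $C\le r$ for every placement~\cite[Theorem 2]{tjbk}.

\section{Main Results}
\label{sec:mainresults}
We start with achievability. Let $r^*$ be defined as in~\eqref{eq:erasure}, except that every link leaving a node $u$ is given capacity $1/L_u$. Links that leave Alice or a keyed node keep their full capacity.

\begin{theorem}
\label{thm:ach}
For every network, every placement of secrets and every $z$,
\[
C\ \ge\ r^*\ \ge\ r\Big/\binom{D+z}{z}.
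\]
For a fixed network and fixed $z$, there are codes with
\begin{itemize}
\item rate $r^*-O((\log N)/N)$ and $P_e=O(1/N)$,
\item secrets of $O(\log N)$ bits,
\item $O(N)$ operations per node, in a field of size $O(N^2)$.
\end{itemize}
\end{theorem}

The next result is the matching converse. It applies to all codes, linear or not, and to secrets of any length.

\begin{theorem}
\label{thm:conv}
Let $D,z\ge1$ and $m>z$, and put $L=\binom{D+z}{z}$. There is a network with a placement of secrets of keyless depth $D$ such that
\[
r\ge m-z\qquad\text{and}\qquad C\le \frac{m}{L}+L .
\]
Each destination is joined to the source by $m$ internally disjoint paths, and the placement can be taken to be $\K=\Dst$.
\end{theorem}

Letting $m\to\infty$ gives the exact worst-case loss. (For $D=0$, Theorem~\ref{thm:ach} already gives $C=r$.)

\begin{corollary}
\label{cor:exact}
For all $D\ge0$ and $z\ge1$, the infimum of $C/r$ over networks and placements of secrets with keyless depth $D$ and $r>0$ equals $\binom{D+z}{z}^{-1}$.
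\end{corollary}

Our last result concerns individual networks. It shows that the placements which attain the erasure bound have no effective characterization.

\begin{theorem}
\label{thm:undec}
Let $z=1$. No algorithm decides whether $C=r$, given a multicast network in which exactly one relay is keyless.
\end{theorem}

\section{Coding with Missing Secrets}
\label{sec:code}
Fix an integer $\Lambda\ge L$ and let $N$ be large. Let $F=\mathbb{F}_q$ with $q=2^{2\lceil\log N\rceil}$. We read a packet as $\Lambda$ vectors in $F^{n_0}$, where $n_0=\lfloor N/(\Lambda\log q)\rfloor$.

Each link leaving a node $u$ is divided into $\lfloor\Lambda/L_u\rfloor$ \emph{lanes} of $L_u$ vectors each. The vectors in a lane $e$ are the coefficients of a polynomial
\[
Y_e(x_1,\ldots,x_z)\quad\text{of total degree at most } d(u),\text{ with coefficients in }F^{n_0}.
\]
Whatever Calvin sends is read in the same format. Let $\G'$ be the network whose links are the lanes, and let $k$ be its erasure bound. If $\Lambda$ is a common multiple of the $L_u$, then $k=\Lambda r^*$. The simpler choice $\Lambda=L$ gives $k\ge r$. We assume $k\ge1$ and construct a code whose rate tends to $k/\Lambda$.

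Alice and the keyless relays use public coefficients $\beta\in F$. These are chosen once, in Appendix~\ref{app:ach}.

\textbf{Source encoder:} List the keyed nodes as $v_1,\ldots,v_\kappa$ in a topological order of $\G$. Put $n_j=n_0-jL$ and $n=n_\kappa-k$. The message consists of $k$ vectors in $F^n$, and Alice extends them to vectors $X_1,\ldots,X_k\in F^{n_0}$. The first $k$ coordinates of a vector are its \emph{header}. The header of $X_i$ is the $i$-th unit vector, and the next $n$ coordinates hold the $i$-th part of the message. Coordinates $n_j+1,\ldots,n_j+L$ hold the \emph{tags} for $v_j$.

The secret of $v_j$ contains independent uniform field elements $\theta_{j,s}$ and $\delta_{j,s,i}$, for $s\in[L]$ and $i\in[k]$. They define the linear tests
\begin{equation}
\label{eq:test}
\varphi_{j,s}(y)=y_{n_j+s}-\sum_{i=1}^{k}\delta_{j,s,i}\,y_i-\sum_{l=k+1}^{n_j}\theta_{j,s}^{\,l}\,y_l ,\qquad y\in F^{n_0}.
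\end{equation}
For $j=\kappa,\kappa-1,\ldots,1$ in turn, Alice sets the tags for $v_j$ so that $\varphi_{j,s}(X_i)=0$ for all $s$ and $i$. The tags of each node thus protect the tags of all later nodes. On each outgoing lane $e$ she sends the constant polynomial $Y_e=\sum_i\beta_{i,e}X_i$.

\textbf{Multiply-and-add at keyless relays:} Give the nodes distinct nonzero labels $\alpha_u\in F$. Define the \emph{anchor} $\hat u$ of a node $u$ as follows. If $u$ is a keyless, non-merging relay whose upstream neighbour $w$ is a relay, then $\hat u=\hat w$. In every other case $\hat u=u$. The anchor of a relay $u$ is a relay, and it lies on every path from $v_0$ to $u$. Put
\[
g_u(x_1,\ldots,x_z)=\alpha_{\hat u}^{\,z}+x_1\alpha_{\hat u}^{\,z-1}+\cdots+x_{z-1}\alpha_{\hat u}+x_z .
\]
This polynomial has total degree one. On each outgoing lane $e$, a keyless relay $u$ sends
\begin{equation}
\label{eq:relay}
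Y_e=\begin{cases}
\displaystyle\sum_{e'}\beta_{e',e}\;g_{\mathrm{tail}(e')}\,Y_{e'} & \text{if $u$ is merging},\\[3mm]
\displaystyle\sum_{e'}\beta_{e',e}\,Y_{e'} & \text{otherwise},
\end{cases}
\end{equation}
where $e'$ runs over the lanes entering $u$. The degree of $Y_e$ is at most $d(u)$, as required.

For a set $Z$ of at most $z$ relays, put
\[
\hat Z=\{\hat b:b\in Z\},\qquad Z^+=\{u:\hat u\in\hat Z\}\supseteq Z\cup\hat Z .
\]
Call a lane \emph{live} if neither of its ends is in $Z^+$. The following lemma says that the polynomials carry an ordinary linear network code on the live lanes, for every $Z$ at once.

\begin{lemma}
\label{lem:eval}
For every set $Z$ of at most $z$ relays the following hold.
\begin{enumerate}
\item[(a)] Each destination is joined to $v_0$ by $k$ lane-disjoint paths of live lanes.
\item[(b)] There are a point $\zeta\in F^z$ and nonzero scalars $\gamma_{e'}$, one for each live lane and none depending on $\beta$, with the following property. Put $y_e=Y_e(\zeta)$. Whatever the nodes of $Z$ send, every live lane $e$ leaving a keyless relay $u$ satisfies
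\begin{equation}
\label{eq:clean}
y_e=\sum_{\text{live } e'\text{ entering }u}\beta_{e',e}\,\gamma_{e'}\,y_{e'} .
\end{equation}
\end{enumerate}
\end{lemma}

\textbf{Extract-and-encode at keyed nodes:} For each incoming lane $e$, node $v_j$ forms the span $V_e$ of the coefficients of $Y_e$. It then computes its \emph{accepted space}
\[
W_j=\sum_{e\text{ entering }v_j}\{y\in V_e:\ \varphi_{j,s}(y)=0\text{ for all }s\in[L]\}.
\]
On each outgoing lane it sends an independent uniform element of $W_j$, as a constant polynomial. It obtains these elements by combining a basis of $W_j$ with coefficients taken from a further part of its secret, which is used for nothing else. This prevents Calvin from using valid packets to cancel other valid packets.

Call $y\in F^{n_0}$ \emph{$l$-correct} if it agrees with $\sum_{i\le k}y_iX_i$ in the first $l$ coordinates. The $l$-correct vectors form a subspace.

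\begin{lemma}
\label{lem:test}
Let $v_j\notin Z$.
\begin{enumerate}
\item[(a)] Every $n_{j-1}$-correct vector passes all the tests of $v_j$.
\item[(b)] For every message and every attack, all vectors of $W_j$ are $n_j$-correct, except with probability at most $\Lambda|\E|Ln_0/q$.
\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lemmas}.

\textbf{Decoder:} A destination $v_j$ finds vectors in $W_j$ whose headers are the $k$ unit vectors. It outputs their coordinates $k+1,\ldots,k+n$.

\emph{Complexity analysis:} No node searches over the possible sets $Z$. The work consists of linear combinations, evaluations of~\eqref{eq:test}, and Gaussian elimination on at most $\Lambda|\E|$ vectors. The number of field operations at a node is therefore $n_0$ times a polynomial in $\Lambda$ and $|\E|$. The number of field elements in a secret is also polynomial in $\Lambda$ and $|\E|$, and it does not depend on $N$.

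\section{Discussion and Conclusion}
\label{sec:conclusion}
Against a non-causal adversary, the fraction of the erasure bound that can be guaranteed at keyless depth $D$ is exactly $\binom{D+z}{z}^{-1}$. We close with two consequences and some limitations.

\begin{itemize}
\item \emph{Placing a limited number of secrets}

Suppose that the relays are arranged in layers, and that every link between relays goes from one layer to the next. Give secrets to every $(D+1)$-th layer, using the offset that needs the fewest. Then at most a fraction $1/(D+1)$ of the relays are keyed, and the rate $r/\binom{D+z}{z}$ is achievable however many layers there are. Also, the loss in Theorem~\ref{thm:ach} is confined to links that leave keyless relays. If these links have enough spare capacity that $r^*=r$, then nothing is lost.

\item \emph{No secrets at all}

The code also applies to the zero-error problem of~\cite{ktt}, in which even the destinations have no secrets. Write $C_0$ for the zero-error multicast capacity in that setting, and $r_{2z}$ for the erasure bound with $2z$ in place of $z$.

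\begin{corollary}
\label{cor:zero}
Suppose that destinations have no outgoing links and that every path contains at most $D$ merging relays. Then $C_0\ge r_{2z}\big/\binom{D+2z}{2z}$.
\end{corollary}

\begin{proof}
Use the code of Section~\ref{sec:code} with $2z$ in place of $z$, with $\Lambda=\binom{D+2z}{2z}$, with all relays keyless and without tags. Suppose that two executions, with adversarial sets $Z_1$ and $Z_2$ of size at most $z$, give a destination the same packets. Lemma~\ref{lem:eval} with $Z=Z_1\cup Z_2$ applies to both. By the choice of $\beta$ in Appendix~\ref{app:ach}, some $k$ of the values $y_e$ at this destination are obtained from $X_1,\ldots,X_k$ by the same invertible matrix in both executions. Hence the two messages are equal.
\end{proof}

The networks of Theorem~\ref{thm:conv} have $r_{2z}\ge m-2z$ and $C_0\le m/L+L$. So the worst-case ratio $r_{2z}/C_0$ in this class lies between $\binom{D+z}{z}$ and $\binom{D+2z}{2z}$. We do not know its exact value.

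\item \emph{Limitations}

The attacks behind Theorems~\ref{thm:conv} and~\ref{thm:undec} read whole packets before acting. We do not claim these theorems for an adversary who is causal from symbol to symbol, as in~\cite{kosutkao,che}. Both constructions use many destinations, so they do not settle the unicast case. Finally, the networks of Theorem~\ref{thm:conv} have size exponential in $L$, and we have not determined the worst-case loss as a function of the number of nodes.
\end{itemize}

\appendices
\section{Proofs of Lemmas~\ref{lem:eval} and~\ref{lem:test}}
\label{app:lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:eval}]
(a) The set $\hat Z$ consists of at most $z$ relays. By the definition of $k$ and Menger's theorem, $\G'-\hat Z$ has $k$ lane-disjoint paths from $v_0$ to each destination. Every path from $v_0$ to a node of $Z^+$ meets $\hat Z$, so these paths avoid $Z^+$.

(b) Define $\zeta$ by the following identity in a variable $T$:
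\[
T^z+\zeta_1T^{z-1}+\cdots+\zeta_z=T^{\,z-|\hat Z|}\prod_{b\in\hat Z}(T-\alpha_b).
\]
Then $g_w(\zeta)$ is the value of this polynomial at $T=\alpha_{\hat w}$. The labels are distinct and nonzero, so
\[
g_w(\zeta)=0\iff w\in Z^+ .
\]
Let $u\notin Z^+$ be a keyless relay. It is honest, so~\eqref{eq:relay} holds, and we evaluate both sides at $\zeta$.

If $u$ is merging, the terms that come from $Z^+$ vanish. We obtain~\eqref{eq:clean} with $\gamma_{e'}=g_{\mathrm{tail}(e')}(\zeta)\neq0$.

If $u$ is not merging, let $w$ be its upstream neighbour. Either $w$ is not a relay, or $\hat w=\hat u\notin\hat Z$. In both cases $w\notin Z^+$. So all lanes entering $u$ are live, and~\eqref{eq:clean} holds with $\gamma_{e'}=1$. For lanes that enter keyed nodes we also put $\gamma_{e'}=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
For $y\in F^{n_0}$ put $\tilde y=y-\sum_{i\le k}y_iX_i$. The header of $\tilde y$ is zero, and $\varphi_{j,s}(X_i)=0$. Therefore
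\begin{equation}
\label{eq:err}
\varphi_{j,s}(y)=\tilde y_{n_j+s}-\sum_{l=k+1}^{n_j}\tilde y_l\,\theta_{j,s}^{\,l}.
\end{equation}
Since $n_j+s\le n_{j-1}$, this proves (a).

For (b), fix the message, the other nodes' secrets and Calvin's coins. For every value of $\theta_j=(\theta_{j,s})_s$, the pads $\delta_{j,s,i}$ make the tags for $v_j$ uniformly distributed. The coordinates of $X=(X_1,\ldots,X_k)$ before these tags are already fixed, and the coordinates after them are determined by them. So $X$ is independent of $\theta_j$. Until $v_j$ transmits, the execution depends on the secret of $v_j$ only through $X$. Hence we may condition on $X$ and on all packets entering $v_j$, and $\theta_j$ remains uniform.

Fix a lane $e$ entering $v_j$. Put $V^{(0)}=V_e$ and $V^{(s)}=V^{(s-1)}\cap\ker\varphi_{j,s}$. By~\eqref{eq:err}, $V^{(s-1)}$ is determined by $\theta_{j,1},\ldots,\theta_{j,s-1}$. Suppose that it contains a vector $y$ that is not $n_j$-correct. Then~\eqref{eq:err} is a nonconstant polynomial in $\theta_{j,s}$ of degree at most $n_0$. So $V^{(s)}=V^{(s-1)}$ has conditional probability at most $n_0/q$.

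If $V^{(L)}$ contains a vector that is not $n_j$-correct, then so does every $V^{(s-1)}$. Moreover $V^{(L)}\ne0$ and $\dim V^{(0)}\le L$, so $V^{(s)}=V^{(s-1)}$ for some $s\in[L]$. This happens with probability at most $Ln_0/q$. A union bound over the at most $\Lambda|\E|$ lanes completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:ach}}
\label{app:ach}
\begin{proof}
Since $L_u\le L$ for all $u$, we have $r^*\ge r/L$. Take $\Lambda$ to be a common multiple of the $L_u$. The rate is then $kn(\log q)/N=r^*-O((\log N)/N)$. The bounds on the secrets and on the complexity were given in Section~\ref{sec:code}. It remains to choose $\beta$ and to bound $P_e$.

\emph{Choice of $\beta$.} Fix a set $Z$ and a destination $t$. Take the $k$ paths of Lemma~\ref{lem:eval}(a), and let $e_1,\ldots,e_k$ be their last lanes. Define a \emph{reference vector} $h_e$ of length $k$ on each live lane as follows.
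\begin{itemize}
\item At the source, $h_e=(\beta_{i,e})_{i\in[k]}$.
\item At a keyless relay, use~\eqref{eq:clean} with $h$ in place of $y$.
\item At a keyed node, $h_e=\sum_{e'}\xi_{e',e}h_{e'}$, where $e'$ runs over the live incoming lanes and the $\xi_{e',e}$ are indeterminates.
\end{itemize}
Put $\Delta_{Z,t}=\det(h_{e_1},\ldots,h_{e_k})$.

As in~\cite{koetter}, this is a nonzero polynomial in $(\beta,\xi)$. Indeed, set the coefficients to $1$ along the $k$ paths and to $0$ elsewhere, so that the $i$-th path starts with the $i$-th unit vector. The matrix is then diagonal, and its diagonal entries are products of nonzero scalars $\gamma$. The degree of $\Delta_{Z,t}$ in $\beta$ is at most $k|\V|$. By the Schwartz--Zippel lemma~\cite{motwani}, a uniformly random $\beta$ makes it the zero polynomial in $\xi$ with probability at most $k|\V|/q$. The number of pairs $(Z,t)$ does not depend on $N$. So for large $N$ we can fix $\beta$ such that every $\Delta_{Z,t}$ is a nonzero polynomial in $\xi$.

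\emph{Clean values are accepted.} Now fix the message, the set $Z$ and Calvin's strategy. Let $\mathcal{A}$ be the event that $W_j$ consists of $n_j$-correct vectors for every $v_j\notin Z$. By Lemma~\ref{lem:test}(b), $\mathcal{A}$ fails with probability $O(n_0/q)=O(1/N)$.

Suppose that $\mathcal{A}$ holds, and let $e$ be a live lane entering $v_j$. By~\eqref{eq:clean}, $y_e$ is a linear combination of vectors sent by Alice and by honest keyed nodes $v_i$ with $i<j$. All these vectors are $n_{j-1}$-correct, so $y_e$ passes the tests of $v_j$. Also $y_e=Y_e(\zeta)\in V_e$. Hence
\begin{equation}
\label{eq:accept}
y_e\in W_j\quad\text{for every live lane $e$ entering $v_j$.}
\end{equation}

\emph{The rank survives.} Calvin can influence the spaces $W_j$ and the order of transmission, so we follow the execution step by step. Fix $t$. Whenever a keyed node outside $Z^+$ transmits, replace the reference vectors on its live outgoing lanes by the headers that it actually sent. Then recompute the reference vectors downstream, and the determinant. We show that the determinant is unlikely ever to become the zero polynomial.

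Consider the moment at which $v_j\notin Z^+$ is about to transmit. Every node upstream of it in $\G'-Z^+$ has already transmitted. By~\eqref{eq:clean}, the reference vector on each of its live incoming lanes $e'$ now equals the header of $y_{e'}$. Suppose that the current determinant is nonzero and that~\eqref{eq:accept} holds for $v_j$.

Write the outputs of $v_j$ as combinations of its basis of $W_j$, with indeterminate coefficients $\eta$. Use their headers as reference vectors, and call the resulting determinant $\Delta'$. By~\eqref{eq:accept}, a substitution of linear forms in $\xi$ for the $\eta$ turns $\Delta'$ into the current determinant. So $\Delta'$ is a nonzero polynomial. Each entry of its matrix has degree at most one in $\eta$, so $\Delta'$ has degree at most $k$ in $\eta$. The actual coefficients come from the unused part of the secret, and so they are uniform given everything that has happened. Substituting them makes $\Delta'$ the zero polynomial with probability at most $k/q$.

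Take a union bound over the keyed nodes and the destinations. Outside an event of probability $O(1/N)+\kappa|\Dst|k/q=O(1/N)$, the event $\mathcal{A}$ holds and every final determinant is nonzero. At each destination $t=v_j$, the headers of $y_{e_1},\ldots,y_{e_k}$ then span $F^k$, and these vectors lie in $W_j$. So $W_j$ contains a vector with each unit header. Every vector of $W_j$ is $n_j$-correct and $n_j\ge k+n$, so the decoder outputs the message.
\end{proof}

\section{Proof of Theorem~\ref{thm:conv}}
\label{app:conv}
This appendix and the next use the following form of Fano's inequality.

\begin{lemma}
\label{lem:fano}
Let $R$ be achievable and let $\epsilon>0$. There is a code that uses no coins such that, for a uniform message, every attack and every destination $t$,
\[
(R-\epsilon)N\le I(M;\text{packets entering }t\mid\Sec).
\]
\end{lemma}

\begin{proof}
Take a code with rate close to $R$, small $P_e$ and large $N$. For each value $\omega$ of the coins and each $Z$, let $p(\omega,Z)$ be the largest error probability that Calvin can cause from $Z$ when the message is uniform. Since he knows $\omega$, the mean of $p(\omega,Z)$ is at most $P_e$. So we can fix $\omega$ such that every $p(\omega,Z)$ is at most $P_e$ times the number of sets $Z$. That number does not depend on the code. The claim now follows from Fano's inequality and the independence of $M$ and $\Sec$.
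\end{proof}

The idea of the converse is as follows. The output of a bottleneck link depends on $L$ inputs, and the chain rule splits its $N$ bits into $L$ terms. For each term we provide a destination, and an attack that leaves this destination with essentially that term alone.

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
\emph{A template tree.} Define ordered rooted trees $T(d,y)$ for $d,y\ge0$. The tree $T(0,y)$ is a single leaf. For $d\ge1$, the root of $T(d,y)$ has $y+1$ subtrees, which from left to right are
\[
T(d-1,y),\ T(d-1,y-1),\ \ldots,\ T(d-1,0).
\]
For a leaf $j$, let $B(j)$ be the set of all left siblings of vertices on the path from $j$ to the root. Induction on $d$ shows that $|B(j)|\le y$ for every leaf. It also shows that the number of leaves is
\[
\sum_{i=0}^{y}\binom{d-1+i}{i}=\binom{d+y}{y}.
\]
We use $T=T(D,z)$ and number its leaves $1,\ldots,L$ from left to right. Let $J(w)\subseteq[L]$ be the set of leaves in the subtree of a vertex $w$. The sets $J(w)$ with $w\in B(j)$ partition $[j-1]$.

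\emph{The network.} All links have unit capacity.
\begin{itemize}
\item For each vertex $w$ of $T$ and each $\sigma\in[m]^{J(w)}$ there is a relay $(w,\sigma)$. The \emph{leaf relays} are thus the pairs $(j,i)$ with $j\in[L]$ and $i\in[m]$. Each leaf relay has one link from $v_0$.
\item If $w'$ is a child of $w$, there is a link from $(w',\sigma|_{J(w')})$ to $(w,\sigma)$.
\item For each $\tau\in[m]^L$ there is a relay $u_\tau$, with one incoming link from $(\mathrm{root},\tau)$.
\item A \emph{line in direction $j$} is a set $\{\tau^1,\ldots,\tau^m\}\subseteq[m]^L$ whose members agree outside coordinate $j$ and satisfy $\tau^i_j=i$. For each line there is a destination, with one link from each of $u_{\tau^1},\ldots,u_{\tau^m}$.
\end{itemize}
The relays $(w,\sigma)$ for which $w$ is not a leaf are keyless. The leaf relays and the relays $u_\tau$ may be keyed or keyless, and the proof covers both cases. They are not merging, so the keyless depth is $D$ in either case.

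The relays upstream of $u_\tau$ are the $(w,\tau|_{J(w)})$, and they form a copy $T_\tau$ of $T$. Consider a line in direction $j$. For each $i$, follow $T_{\tau^i}$ from the leaf relay $(j,i)$ to the root and on to $u_{\tau^i}$. Every relay on this path has $j$-th coordinate $i$, so the $m$ paths are disjoint. Hence $r\ge m-z$.

\emph{The execution without an attack.} Let $R$ be achievable, and take a code as in Lemma~\ref{lem:fano}. Let $A_{j,i}$ be the tuple of all packets sent by the leaf relay $(j,i)$. Let $Y_\tau$ be the packet entering $u_\tau$. The inner relays of $T_\tau$ have neither secrets nor coins, so
\[
Y_\tau=f_\tau(A_{1,\tau_1},\ldots,A_{L,\tau_L})
\]
for a fixed function $f_\tau$. For the execution without an attack, define
\[
I_j(\tau)=I\big(A_{j,\tau_j};Y_\tau\ \big|\ A_{j+1,\tau_{j+1}},\ldots,A_{L,\tau_L}\big).
\]
By the chain rule,
\begin{equation}
\label{eq:chain}
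\sum_{j=1}^{L}I_j(\tau)\le H(Y_\tau)\le N .
\end{equation}

\emph{The attack.} Fix a line $\{\tau^1,\ldots,\tau^m\}$ in direction $j$. For $l\ne j$, write $\tau_l$ for the common $l$-th coordinate. Put $U=(A_{l,\tau_l})_{l>j}$.

Calvin controls the relays $(w,\tau|_{J(w)})$ with $w\in B(j)$. There are at most $z$ of them, and they belong to all $m$ trees $T_{\tau^i}$. The parent of each such $w$ has $j$ in its subtree. So each controlled relay has a \emph{separate} outgoing link for each of the $m$ trees.

The leaf relays $(j,i)$, and the leaf relays $(l,\tau_l)$ with $l>j$, are honest. Calvin waits for them and reads $U$ and $A_{j,1},\ldots,A_{j,m}$. Then, independently for each $i\in[m]$, he does the following.
\begin{enumerate}
\item He draws a tuple $\tilde A^i$ from the conditional distribution that $(A_{l,\tau_l})_{l<j}$ has without an attack, given the observed values of $A_{j,i}$ and $U$.
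\item On his links in $T_{\tau^i}$, he sends the packets that these links would carry if the first $j-1$ leaf relays of that tree had sent $\tilde A^i$ and its inner relays were honest.
\end{enumerate}
On all other links he sends zeros.

Under this attack the packet entering $u_{\tau^i}$ is $\tilde Y_i=f_{\tau^i}(\tilde A^i,A_{j,i},U)$. The construction has two consequences. First, $(A_{j,i},U,\tilde Y_i)$ has the same distribution as $(A_{j,i},U,Y_{\tau^i})$ has without an attack. Second, given $M$, $\Sec$, $U$ and all the $A_{j,i}$, the $\tilde Y_i$ are independent, and the distribution of $\tilde Y_i$ depends only on $(A_{j,i},U)$.

The packets entering the destination of this line are functions of $\tilde Y=(\tilde Y_1,\ldots,\tilde Y_m)$ and $\Sec$. Each leaf relay receives only $N$ bits, so $H(U\mid\Sec)\le LN$. Therefore
\begin{align*}
(R-\epsilon)N&\le I(M;\tilde Y\mid\Sec)\le H(U\mid\Sec)+I(M;\tilde Y\mid U,\Sec)\\
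&\le LN+H(\tilde Y\mid U)-H(\tilde Y\mid U,\Sec,M,A_{j,1},\ldots,A_{j,m})\\
&\le LN+\sum_{i=1}^m\Big(H(\tilde Y_i\mid U)-H(\tilde Y_i\mid U,A_{j,i})\Big)\\
&=LN+\sum_{i=1}^m I_j(\tau^i).
\end{align*}

\emph{Averaging.} Choose the direction $j$, and then a line in that direction, uniformly at random. The lines in each direction partition $[m]^L$. So the mean of the last sum is $m$ times the mean of $I_j(\tau)$ over all $j$ and $\tau$. By~\eqref{eq:chain} this is at most $mN/L$. Thus $R-\epsilon\le L+m/L$ for every $\epsilon>0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:undec}}
\label{app:undec}
A function $h$ on the subsets of $[p]$ is \emph{almost entropic} if it is a limit of functions $S\mapsto H((Q_j)_{j\in S})$, where $Q_1,\ldots,Q_p$ are finitely valued random variables. The almost entropic functions form a closed convex cone~\cite{yeungbook}. Yashfe~\cite[Theorem 1]{yashfe} proved that no algorithm decides, given $p$ and an integer-valued $h$, whether $h$ is almost entropic. We reduce this problem to ours.

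\begin{proof}[Proof of Theorem~\ref{thm:undec}]
We may assume that $0\le h(S)\le\sum_{j\in S}h(\{j\})$ for all $S$, since otherwise $h$ is not almost entropic. Put
\[
c_j=h(\{j\})+1,\qquad c(S)=\sum_{j\in S}c_j,\qquad c=c([p]),\qquad R=2c .
\]
The relays are $a,b,w,v,u_1,\ldots,u_p$, and only $v$ is keyless. There is a destination $t_0$, and there are destinations $t_S$ and $t'_S$ for each nonempty $S\subseteq[p]$. The links are as follows, with their capacities in parentheses.
\begin{center}
\begin{tabular}{|l|l|}
\hline
Node & Incoming links from\\
\hline
$a$ & $v_0$ ($c$)\\
$b$, $w$, $t_0$ & $v_0$ ($R$)\\
$v$ & $a$ ($c$), \ $b$ ($c$)\\
$u_j$ & $v$ ($c_j$)\\
$t_S$ & $u_j$ ($c_j$) for $j\in S$, \ $b$ ($R$), \ $v_0$ ($R-c(S)+h(S)$)\\
$t'_S$ & $u_j$ ($c_j$) for $j\in S$, \ $a$ ($c$), \ $w$ ($R$), \ $v_0$ ($R-c-h(S)$)\\
\hline
\end{tabular}
\end{center}
We show that $C\ge R$ if and only if $h$ is almost entropic. This is enough. Because of $t_0$ we have $C\le r\le R$. So $h$ is almost entropic exactly when $r=R$ and $C=r$, and $r$ is computable.

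\emph{If $C\ge R$, then $h$ is almost entropic.} Take a code as in Lemma~\ref{lem:fano}. In the execution without an attack, let $A$ and $B$ be what $a$ and $b$ send to $v$. Let $Y_j$ be what $v$ sends to $u_j$, and put $Y_S=(Y_j)_{j\in S}$. Each $Y_j$ is a function of $(A,B)$.

First let Calvin control $b$. He sends zeros to the destinations. He reads $A$, and gives $v$ a fresh sample from the conditional distribution of $B$ given $A$. Let $\tilde Y_S$ be the resulting outputs of $v$. Then $(A,\tilde Y_S)$ has the same distribution as $(A,Y_S)$, and $(M,\Sec)\to A\to\tilde Y_S$ is a Markov chain. Hence
\[
I(M;\tilde Y_S\mid\Sec)\le I(A;Y_S)\le Nc(S)-H(Y_S\mid A).
\]
The packets entering $t_S$ are functions of $\tilde Y_S$, $\Sec$ and the $N(R-c(S)+h(S))$ bits that come directly from Alice. So Lemma~\ref{lem:fano} gives
\[
H(Y_S\mid A)\le N(h(S)+\epsilon).
\]

Next let Calvin control $w$ and send zeros. Let $A_0$ be the $Nc$ bits that $a$ receives. Since $A$ is a function of $(A_0,\Sec)$,
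\[
H(A_0,Y_S\mid\Sec)\le Nc+H(Y_S\mid A).
\]
The packets entering $t'_S$ are functions of $A_0$, $Y_S$, $\Sec$ and the $N(R-c-h(S))$ bits that come directly from Alice. So Lemma~\ref{lem:fano} gives
\[
H(Y_S\mid A)\ge N(h(S)-\epsilon).
\]

The function $S\mapsto H(Y_S\mid A)/N$ is a nonnegative combination of entropy functions, and it is within $\epsilon$ of $h$. As $\epsilon$ is arbitrary, $h$ is almost entropic.

\emph{If $h$ is almost entropic, then $C\ge R$.} Fix $0<\epsilon<1$. For all large $N$ there is a set $\mathcal{Q}\subseteq\prod_j\{0,1\}^{Nc_j}$ with two properties. Each coordinate projection $\mathcal{Q}_S$ satisfies
\begin{equation}
\label{eq:types}
2^{N(h(S)-\epsilon)}\le|\mathcal{Q}_S|\le2^{N(h(S)+\epsilon)},
\end{equation}
and a uniform element of $\mathcal{Q}$ projects to a uniform element of $\mathcal{Q}_S$.

This is the usual construction by types~\cite{chanyeung}. Choose random variables whose entropies are within $\epsilon/2$ of $h$. Take joint type classes of length $N$ whose types converge to their distribution. The projections are the marginal type classes, which gives~\eqref{eq:types}. Uniformity follows from invariance under permutations of the $N$ positions. Since $\epsilon<1$, the $j$-th marginal class can be labelled by strings of $Nc_j$ bits.

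We first build a list-decodable code for words $\mu$ of $\lfloor N(R-2\epsilon)\rfloor$ bits. For each $\mu$, choose the following independently and uniformly:
\begin{itemize}
\item a tuple $W(\mu)\in\prod_j\{0,1\}^{Nc_j}$,
\item an element $Q(\mu)\in\mathcal{Q}$,
\item for each destination $t\ne t_0$, a string $P_t(\mu)$ that fills the links from $v_0$ to $t$.
\end{itemize}
Alice sends $W(\mu)$ to $a$, sends $\mu$ to $b$, $w$ and $t_0$, and sends $P_t(\mu)$ to $t$. The relays $a$, $w$ and $u_j$ forward what they receive. Relay $b$ sends $\mu$ to each $t_S$, and $Q(\mu)$ to $v$. Relay $v$ reads its inputs as a tuple $W$ and an element $Q\in\mathcal{Q}$, using a fixed element if the input from $b$ is not in $\mathcal{Q}$. It sends $W_j\oplus Q_j$ to $u_j$.

Let $P$ denote what a destination receives from Alice, and $y_S$ what it receives from the relays $u_j$. The destinations form lists as follows.
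\begin{itemize}
\item $t_S$ lists the word received from $b$. It also lists every $\mu'$ with $P_{t_S}(\mu')=P$ and $W_S(\mu')\oplus y_S\in\mathcal{Q}_S$.
\item $t'_S$, which receives a tuple $W$ from $a$, lists the word received from $w$. It also lists every $\mu'$ with $P_{t'_S}(\mu')=P$, $W(\mu')=W$ and $Q_S(\mu')=W_S\oplus y_S$.
\end{itemize}
The list of $t_S$ always contains $\mu$. If $b$ is honest, then $\mu$ is the first entry. If $b$ is not, then all other relays are honest and $\mu$ meets the stated conditions. The same holds for $t'_S$, with $w$ in place of $b$.

Fix a destination and a value of $(P,y_S)$ or of $(P,W,y_S)$. There are at most $2^{2RN}$ such values. By~\eqref{eq:types}, each $\mu'$ meets the conditions with probability at most $2^{-N(R-\epsilon)}$, independently of the other words. So the probability that at least $\lambda$ words meet them is at most $2^{-\epsilon N\lambda}$. Take $\lambda=\lceil3R/\epsilon\rceil$. By a union bound, for large $N$ there is a codebook for which every possible list has at most $\lambda$ entries. Fix such a codebook.

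Finally, the destinations use their secrets to select from the lists, as in~\cite{langberg}. Let $F$ be a field of size $q=2^{2\lceil\log N\rceil}$, and let the message be $M\in F^n$. The secret of a destination $t$ is $(\theta_t,\delta_t)\in F^2$. Alice forms $\mu$ from $M$ and the tags $\delta_t+\sum_{l=1}^nM_l\theta_t^{\,l}$, one for each destination. We take $n$ as large as the length of $\mu$ allows, so the rate tends to $R-2\epsilon$. Destination $t$ outputs the message part of a listed word whose tag for $t$ is valid.

Because of the pad $\delta_t$, the word $\mu$ and the list of $t$ are independent of $\theta_t$. A listed word with a wrong message part has a valid tag only if $\theta_t$ is a root of a nonzero polynomial of degree at most $n$, which is determined by that word and $\mu$. Hence $P_e\le|\Dst|\lambda n/q$, which tends to zero. As $\epsilon$ is arbitrary, $C\ge R$.
\end{proof}

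\section{Table of Notations}
\begin{center}
\begin{tabular}{|l|l|}
\hline
Notation & Meaning\\
\hline
$v_0$, $\Dst$, $\K$ & source, destinations, keyed nodes\\
$\Sec_v$, $\Sec$ & secret of $v$, all secrets\\
$z$, $Z$ & bound on the number of adversarial relays, the adversarial set\\
$d(u)$, $D$ & keyless depth of a node, and of the network\\
$L_u$, $L$ & $\binom{d(u)+z}{z}$, $\binom{D+z}{z}$\\
$C$, $r$, $r^*$ & capacity, erasure bound, erasure bound with capacities $1/L_u$\\
$N$, $\Lambda$, $k$ & bits per packet, vectors per packet, number of source vectors\\
$\hat u$, $Z^+$ & anchor of $u$, nodes that share an anchor with a member of $Z$\\
\hline
\end{tabular}
\end{center}

\end{document}
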